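# From PJR+ to the Core: Implementing Proportionality Notions in Approval-Based Multiwinner Voting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dong and Peters (2026) treat proportionality notions as set-valued voting rules and single out PJR+ by axioms. We ask which notions are the set of equilibrium outcomes of some election mechanism. We assume $n\ge 3$ voters, $k\ge 2$ seats, complete information, pure strategies, and voters who maximize their number of approved winners. In a *$t$-equilibrium*, no group of at most $t$ voters has a deviation that strictly benefits all its members.

Our answer has two parts. First, suppose that the $t$-equilibria of a mechanism respect lower quota on party-list profiles. Then, on every profile, they satisfy PJR+ and the core constraints of all groups of size at most $t$. Second, some finite mechanism has exactly these committees as its outcomes, provided that $t<n/2$ or that seats may stay vacant. Thus PJR+ is the coarsest Nash implementable notion satisfying lower quota. When vacancies are allowed, the core is the coarsest strongly implementable one.

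If all seats must be filled, the bound $n/2$ is sharp in general. For every $t<2n/3$, however, there is still a mechanism that fills all seats and whose $t$-equilibria always exist and all lie in the core. With sufficiently many candidates, the same holds for strong equilibria.

## 1 Introduction

In approval-based multiwinner voting, each voter approves some of the candidates and a committee of $k$ candidates is elected. Proportional representation asks that groups of voters influence this committee according to their size. On party-list profiles there is an accepted minimum, the *lower quota*: a party receives at least its share of the seats, rounded down. For general profiles, many *proportionality notions* extend this requirement. They include proportional, extended, and full justified representation (PJR, EJR, FJR), the variants PJR+ and EJR+ (Brill and Peters, 2023), and the core (Aziz et al., 2017).

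To choose among them, Dong and Peters (2026) regard a notion as a correspondence from profiles to sets of committees and impose axioms on it. They show that lower quota, monotonicity, independence of losers, and robustness to fully satisfied voters together imply PJR+. Their case for these axioms is normative.

A correspondence can also be tested strategically. Proportionality refers to the voters' true approvals, which the organizer of an election does not know. Asking for them does not solve the problem, because weak forms of proportionality, efficiency, and strategyproofness are incompatible (Peters, 2018). The organizer may still look for a procedure whose *equilibria* are proportional with respect to the true approvals.

This leads to our question. Which proportionality notions are the set of equilibrium outcomes of an election mechanism, and how does the answer depend on the number of voters who can coordinate?

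### 1.1 Our Contribution

We work with pure equilibria under complete information, and with $n\ge3$ and $k\ge2$. Let $\mathrm P_t$ be the notion that requires PJR+ and the core constraints of all groups of at most $t$ voters. Then
$$\mathrm{PJR+}=\mathrm P_1\supseteq \mathrm P_2\supseteq\dots\supseteq \mathrm P_n=\mathrm{Core}.$$

In Section 3, we show that every notion that satisfies lower quota and is implementable in $t$-equilibrium refines $\mathrm P_t$ (Theorem 3). No further axiom is assumed. In particular, a mechanism whose strong equilibria are fair to parties has only core-stable strong equilibria.

In Section 4, we implement $\mathrm P_t$ exactly whenever $t<n/2$ or seats may stay vacant (Theorem 6). One principle therefore characterizes PJR+ and, with vacancies, the core. We also show that, when all seats are filled, a notion that agrees with lower quota on party-list profiles is Nash implementable if and only if it is Maskin monotone (Theorem 8). This covers PJR+, EJR+, the sub-core, and the core. In contrast, PJR, EJR, FJR, priceability, and core+ are in general not implementable.

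In Section 5, we study large coalitions when all seats must be filled. For $t\ge n/2$, the core need not be implementable, and a coarsest implementable notion need not exist (Theorem 9). The reason is that two core committees can require incompatible punishments of deviators. Our main technical lemma shows that this cannot happen for two committees with suitable core+ payments. It yields an always satisfiable, implementable refinement of the core for every $t<2n/3$. A related argument covers strong equilibria when there are sufficiently many candidates (Theorem 10). We leave open whether such a refinement exists for all parameters.

### 1.2 Related Work

**Proportionality notions.** The closest work is that of Dong and Peters (2026). Part 1 of the proof of Theorem 3 adapts their reduction to party-list profiles. They do not consider implementation, and they leave a characterization of the core open. Becker, Greger, and Peters (2026) prove that the core is always non-empty by introducing its strengthening core+. We use their theorem to obtain the existence of equilibria.

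**Games in multiwinner voting.** Haret et al. (2024) relate the core, EJR, and priceability to forms of equilibrium in budgeting games. They study a particular class of games, whereas we fix the equilibrium concept and range over all mechanisms.

**Implementation theory.** Maskin (1999) shows that his monotonicity condition is necessary for Nash implementation, and that it is sufficient together with no veto power when $n\ge3$. For $n>k$, the sufficiency part of Theorem 8 can also be derived from his theorem. For $n\le k$, a single voter is entitled to a seat and no veto power fails.

Abstract characterizations of implementability are known for Nash equilibrium (Moore and Repullo, 1990), strong equilibrium (Dutta and Sen, 1991), and general families of coalitions (Suh, 1996). Moulin and Peleg (1982) connect strong implementation with cores of effectivity functions. Our mechanism follows the pattern of this literature and uses a modulo game as in Saijo (1988). The idea of combining strategies from two equilibria, used in Theorem 9, also comes from this literature. Our contribution is to determine which notions are implementable in approval elections.

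## 2 Approval-Based Multiwinner Voting

### 2.1 Notation and Definitions

Fix voters $N=[n]$, a set $C$ of $m$ candidates, and a committee size $k$. Throughout, $n\ge3$ and $2\le k<m$. A *profile* $A=(A_i)_{i\in N}$ gives each voter a possibly empty ballot $A_i\subseteq C$. Her utility for $X\subseteq C$ is $|A_i\cap X|$.

We consider two choices for the set $\Omega$ of committees.

- In the **full model**, $\Omega$ consists of the subsets of $C$ of size exactly $k$. This is the model of Dong and Peters.
- In the **vacancy model**, $\Omega$ consists of the subsets of size at most $k$.

A statement that names neither model holds in both.

A *proportionality notion* $f$ assigns to each profile $A$ a set $f(A)\subseteq\Omega$. It is *always satisfiable* if $f(A)$ is never empty. We write $f\subseteq f'$ if $f(A)\subseteq f'(A)$ for all $A$. In this case $f$ *refines* $f'$, and $f'$ is *coarser* than $f$.

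In a *party-list profile*, any two ballots are equal or disjoint. In the full model we follow Dong and Peters and also require these ballots to be non-empty. For such a profile, $\mathrm{LQ}(A)$ contains the committees $W$ such that every ballot $P$ cast by $s$ voters satisfies
$$|P\cap W|\ge\min\{|P|,\lfloor sk/n\rfloor\}.$$
A notion *satisfies lower quota* if $f(A)\subseteq \mathrm{LQ}(A)$ on all party-list profiles. It is a *lower quota extension* if equality holds on these profiles.

### 2.2 Proportionality Notions

A group $S\subseteq N$ is *$\ell$-large* if $|S|\ge \ell n/k$.

**Definition 1 (PJR+ and EJR+).** A committee $W$ satisfies *PJR+* if, for every $\ell\in[k]$, every $\ell$-large group $S$ whose members all approve a common candidate $c\notin W$ has $|W\cap\bigcup_{i\in S}A_i|\ge\ell$. It satisfies *EJR+* if every such group has a member $i$ with $|A_i\cap W|\ge\ell$.

**Definition 2 (Core).** A non-empty group $S$ *blocks* $W$ with $T\subseteq C$ if $S$ is $|T|$-large and $|A_i\cap T|>|A_i\cap W|$ for all $i\in S$. The notion $\mathrm{Core}_t$ accepts the committees that no group of size at most $t$ blocks. We write
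$$\mathrm{Core}=\mathrm{Core}_n\qquad\text{and}\qquad \mathrm P_t=\mathrm{PJR+}\cap\mathrm{Core}_t .$$
The *sub-core* (Munagala, Shen, and Wang, 2022) forbids only those blocks in which $A_i\cap W\subseteq T$ for all $i\in S$.

If $S$ and $c$ violate PJR+, then $S$ blocks with $\{c\}\cup(W\cap\bigcup_{i\in S}A_i)$. Hence $\mathrm P_n=\mathrm{Core}$. A single voter who blocks with $T$ violates PJR+ for $\ell=|T|$. Hence $\mathrm P_1=\mathrm{PJR+}$.

A party below its lower quota violates PJR+, so every refinement of PJR+ satisfies lower quota. In the full model, PJR+, EJR+, the sub-core, and the core are lower quota extensions (Dong and Peters, 2026).

### 2.3 Mechanisms

A *mechanism* consists of a message set $M_i$ for each voter and an outcome function $g:\prod_i M_i\to\Omega$. It may depend on $N$, $C$, and $k$, but not on the profile.

**Definition 3 (Implementation).** Let $t\in[n]$. A message profile $\sigma$ is a *$t$-equilibrium* at $A$ if no non-empty group of at most $t$ voters can change its messages so that each of its members obtains a strictly higher utility. A mechanism *$t$-implements* $f$ if, for every $A$, the outcomes of its $t$-equilibria at $A$ are exactly the committees in $f(A)$.

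The case $t=1$ is Nash equilibrium, and $t=n$ is strong equilibrium. Every mechanism $t$-implements exactly one notion, which need not be always satisfiable.

## 3 Characterizing Refinements of PJR+ and the Core

We first determine what implementability forces. The starting point is Maskin's monotonicity condition, which takes a simple form for approval ballots.

### 3.1 Maskin Monotonicity for Proportionality Notions

**Definition 4 (Maskin Monotonicity).** A ballot $A_i'$ is a *monotonic change* of $A_i$ at $W$ if every committee that is strictly better than $W$ under $A'_i$ is also strictly better than $W$ under $A_i$. A profile $A'$ is a monotonic change of $A$ at $W$ if this holds for every voter. A notion is *Maskin monotone* if $W\in f(A)$ implies $W\in f(A')$ for all such $A'$.

A committee $W$ is *optimal* for a ballot if no committee has a higher utility. This happens exactly if the ballot is contained in $W$ or contains $k$ members of $W$.

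**Lemma 1.** *The ballot $A'_i$ is a monotonic change of $A_i$ at $W$ if and only if*

*(a) $A_i\cap W\subseteq A_i'\subseteq A_i\cup W$, or*

*(b) $W$ is optimal for $A_i'$.*

*Proof.* The gain in moving from $W$ to $X$ is $|A_i\cap(X\setminus W)|-|A_i\cap(W\setminus X)|$. Under (a), replacing $A_i$ by $A_i'$ does not increase this gain. Under (b), no committee is better than $W$.

Conversely, take a monotonic change for which (b) fails. Then $A_i'\setminus W\neq\emptyset$. For any $c\in A'_i\setminus W$ and $w\in W\setminus A_i'$, replacing $w$ by $c$ is an improvement under $A_i'$. It is therefore an improvement under $A_i$, so $c\in A_i$ and $w\notin A_i$. This gives (a) if $W\not\subseteq A_i'$.

If $W\subseteq A_i'$, then $|W|<k$. Adding any $c\in A_i'\setminus W$ is then an improvement, so $c\in A_i$, and (a) holds again. ∎

The lemma gives a strategic reading of the axioms of Dong and Peters. Their monotonicity lets voters add approvals of winners, which is part of (a). Their robustness to fully satisfied voters lets voters shrink their ballots to subsets of $W$, which is part of (b). Case (a) also lets voters withdraw approvals of losers. For a fixed candidate set, this plays the role of independence of losers.

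**Lemma 2.** *Every $t$-implementable notion is Maskin monotone. So are PJR+, EJR+, the sub-core, $\mathrm{Core}_t$, and $\mathrm P_t$.*

*Proof.* Let $A'$ be a monotonic change of $A$ at $W$. A deviation from a message profile with outcome $W$ that is profitable at $A'$ is also profitable at $A$. This proves the first claim.

For the second claim, consider a violation of one of the listed notions by $W$ at $A'$. The committee $W$ is optimal for no member of the violating group, so (a) holds for all members. At $A$, they therefore approve at least the same losers and at most the same winners. The same group then witnesses a violation at $A$. ∎

### 3.2 What Lower Quota Implies in Equilibrium

Since PJR+ is Maskin monotone, this condition cannot force anything beyond PJR+. The core constraints have a different source. A group with a common ballot can reach an equilibrium by optimizing against indifferent opponents. Lower quota must hold in that equilibrium, so the group can secure its share against any fixed messages of the others.

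**Theorem 3.** *If $f$ is $t$-implementable and satisfies lower quota, then $f\subseteq \mathrm P_t$.*

*Proof.* Let a mechanism with outcome function $g$ $t$-implement $f$, and let $W\in f(A)$.

**Part 1: PJR+.** Suppose that an $\ell$-large group $S$ approves $c\notin W$ and that $P=W\cap\bigcup_{i\in S}A_i$ has fewer than $\ell$ members. Define
$$A'_i=P\cup\{c\}\quad(i\in S),\qquad A'_i=W\setminus P\quad(i\notin S).$$
The voters in $S$ satisfy (a) and the others satisfy (b). Hence $W\in f(A')$ by Lemmas 1 and 2.

The profile $A'$ is a party-list profile. In the full model this uses $W\setminus P\ne\emptyset$, which holds as $|P|<k$. Lower quota entitles the party $P\cup\{c\}$ to $|P|+1$ seats, but it has only $|P|$. This contradiction shows $f\subseteq\mathrm{PJR+}$.

**Part 2: Core constraints.** Let $\sigma$ be a $t$-equilibrium at $A$ with outcome $W$. Suppose that a group $S$ with $|S|\le t$ blocks $W$ with $T$. Among all message profiles that agree with $\sigma$ outside $S$, choose $\tau$ to maximize $|g(\tau)\cap T|$.

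Let $B$ be the profile in which the voters of $S$ approve exactly $T$ and all other ballots are empty. At $B$, only members of $S$ can ever gain, and by the choice of $\tau$ they have no profitable deviation. Thus $\tau$ is a $t$-equilibrium at $B$.

By Part 1, $g(\tau)$ satisfies PJR+ at $B$. Since $S$ is $|T|$-large, this forces $T\subseteq g(\tau)$. But then the move from $\sigma$ to $\tau$ benefits every member of $S$ at $A$, a contradiction. ∎

The requirement can become strictly stronger with each additional voter who may coordinate.

**Example 1.** Let $k=2n$, $m\ge3n$, and $2\le t\le n$. Take a committee $W$ of size $k$, a set $P\subseteq W$ of size $t$, and distinct candidates $c_1,\dots,c_t\notin W$. Voter $i\le t$ approves $P\cup\{c_i\}$, and everyone else approves $W$.

Each loser has at most one supporter, who deserves two seats and approves $t\ge2$ winners. So $W$ satisfies EJR+ and PJR+. Only the first $t$ voters can gain. Any $s$ of them need $t+s$ candidates to do so and can afford $2s$, so they block exactly when $s=t$.

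Hence $W\in\mathrm P_{t-1}(A)\setminus \mathrm P_t(A)$. For these parameters, all $n$ notions $\mathrm P_t$ are distinct, and neither PJR+ nor EJR+ is $t$-implementable for any $t\ge2$.

## 4 Implementable Proportionality

We now construct mechanisms. A voter can either endorse a profile together with a committee, or propose a committee. If only a few voters dissent from an endorsement, the mechanism ensures that one of them does not gain according to the endorsed profile.

Given a pair $e=(A,W)$, we say that $X$ *deters* a group $S$ *at* $e$ if some $i\in S$ has $|A_i\cap X|\le|A_i\cap W|$. The next definition asks that several groups can be deterred at once while the remaining voters still receive their share.

**Definition 5 (Compatibility).** Let $\mathcal E$ be a set of pairs $(A,W)$ with $W\in\mathrm{Core}_t(A)$. Consider

- distinct pairs $e_1,\dots,e_p\in\mathcal E$, where $p\ge0$,
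- disjoint non-empty groups $N_1,\dots,N_p$ with $1\le|N\setminus N_j|\le t$ for all $j$, and
- a set $T\subseteq C$ with $|T|\le\frac kn\big(n-\sum_j|N_j|\big)$.

The set $\mathcal E$ is *$t$-compatible* if, for all such data, some $X\in\Omega$ with $T\subseteq X$ deters $N\setminus N_j$ at $e_j$ for every $j$.

We repeatedly use the following **completion fact**. If $|W|=k$, $|T|\le k$, and $|E\cap T|\le|E\cap W|$, then some $X\supseteq T$ of size $k$ satisfies $|E\cap X|\le |E\cap W|$. To see this, fill up $T$ with candidates outside $E$ for as long as possible. If they suffice, then $E\cap X=E\cap T$. Otherwise, $|E\cap X|=k-|C\setminus E|\le|E\cap W|$.

**Lemma 4.** *The requirement of Definition 5 always holds for $p\le1$. In the vacancy model, it holds for all $p$.*

*Proof.* Write $e_j=(A^j,W^j)$. Each group $N\setminus N_j$ is $|T|$-large and has at most $t$ members, so it does not block $W^j$ with $T$. Hence some $i\notin N_j$ has $|A_i^j\cap T|\le|A_i^j\cap W^j|$.

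In the vacancy model, take $X=T$. In the full model, complete $T$ arbitrarily if $p=0$, and apply the completion fact to $E=A_i^1$ if $p=1$. ∎

**Definition 6 (Endorsement Mechanism).** Let $\mathcal E$ be $t$-compatible. Each voter either *endorses* a pair in $\mathcal E$, or *proposes* a committee together with a number in $\{0,\dots,n-1\}$.

A pair is *protected* if at least one voter endorses it and between $1$ and $t$ voters do not. A committee is *admissible* if, at every protected pair, it deters the group of voters who do not endorse that pair. The outcome is determined as follows.

1. If all voters endorse the same pair $(A,W)$, the outcome is $W$. We call such a message profile *unanimous*.
2. Otherwise, if there are $h\ge1$ proposers, label them $0,\dots,h-1$ in the order of their indices. The *leader* is the proposer whose label equals the sum of their numbers modulo $h$. If her committee is admissible, it is the outcome.
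3. In all other cases, the outcome is the first admissible committee in a fixed order. In the vacancy model, we let this be the empty committee.

Admissibility depends only on the endorsements. An admissible committee exists by Definition 5 with $T=\emptyset$. Any proposer can become the leader by adjusting her number.

**Lemma 5.** *The endorsement mechanism has the following properties.*

*(i) For $(A,W)\in\mathcal E$, the unanimous endorsement of $(A,W)$ is a $t$-equilibrium at $A$.*

*(ii) If this endorsement is a $t$-equilibrium at $A'$, then $A'$ is a monotonic change of $A$ at $W$.*

*(iii) The outcome of a non-unanimous $t$-equilibrium at $A'$ lies in $\mathrm{Core}_t(A')$. It lies in $\mathrm{Core}(A')$, except possibly when $t=n-1$ and nobody proposes.*

*Proof.* (i) Let $S$ be the set of voters who change their messages, where $1\le|S|\le t$. If $S=N$, then $t=n$, and a profitable deviation would block $W\in\mathrm{Core}(A)$. Otherwise $(A,W)$ is protected after the change. The new outcome is admissible and therefore deters $S$.

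(ii) By becoming the only proposer, voter $i$ can obtain any committee $X$ with $|A_i\cap X|\le|A_i\cap W|$. In equilibrium, none of these is better than $W$ under $A'_i$.

(iii) Suppose that $S$ blocks the outcome with $T$ at $A'$.

If $|S|\le t$, let all members of $S$ become proposers. The endorsers of the pairs that are then protected lie outside $S$. By compatibility, some $X\supseteq T$ is admissible. The members of $S$ propose $X$ and make one of themselves the leader. All of them gain, a contradiction.

Now let $|S|>t$, and exclude the exceptional case. We claim that there is $S'\subseteq S$ of size $t$ such that the voters in $N\setminus S'$ do not all endorse the same pair.

- If $t=n-1$, then $S=N$, and we let $S'$ contain everyone except one proposer.
- If $t\le n-2$, consider the sets $N\setminus S'$ for all $S'\subseteq S$ of size $t$. They cover $N$. Any two of them are linked by a sequence of single exchanges, and consecutive sets in this sequence share $n-t-1\ge1$ voters. If each of these sets endorsed a single pair, the message profile would be unanimous.

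Once the members of $S'$ become proposers, no pair has $n-t$ endorsers, so no pair is protected. They can thus obtain a committee containing $T$, again a contradiction. ∎

### 4.1 Characterizing PJR+ and the Core

If $t<n/2$, a protected pair is endorsed by a majority, so there is at most one such pair. For larger $t$, vacant seats deter all groups at once.

**Theorem 6.**

1. *If $t<n/2$, every Maskin monotone notion $f$ with $\mathrm{Core}\subseteq f\subseteq\mathrm P_t$ is $t$-implementable. This includes $\mathrm P_t$ and the core.*
2. *In the vacancy model, $\mathrm P_t$ is $t$-implementable for every $t\in[n]$.*

*In both cases the mechanism is finite.*

*Proof.* In the second case, put $f=\mathrm P_t$. Let $\mathcal E=\{(A,W):W\in f(A)\}$. If $t<n/2$, only $p\le1$ occurs in Definition 5. So in both cases $\mathcal E$ is $t$-compatible by Lemma 4.

By Lemma 5(i), every committee in $f(A)$ is an equilibrium outcome at $A$. Conversely, a unanimous equilibrium has its outcome in $f$ by Lemma 5(ii) and Maskin monotonicity. Any other equilibrium has its outcome in $\mathrm{Core}\subseteq f$ by Lemma 5(iii), unless $t=n-1$ and nobody proposes.

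As $n\ge3$, this exception arises only in the second case. The outcome is then the empty committee, and it lies in $\mathrm{Core}_{n-1}$. If it violated PJR+, some $\lceil n/k\rceil\le n-1$ voters would approve a common candidate and would block with it. Hence it lies in $\mathrm P_{n-1}$. ∎

Theorems 3 and 6 together give our characterization.

**Corollary 7.** *If $t<n/2$ or vacancies are allowed, then $\mathrm P_t$ is the coarsest $t$-implementable notion satisfying lower quota. In particular, the coarsest such notion is PJR+ for Nash equilibrium in either model, and it is the core for strong equilibrium in the vacancy model.*

Since the core is non-empty (Becker, Greger, and Peters, 2026), the mechanisms of Theorem 6 have a $t$-equilibrium at every profile.

### 4.2 Characterizing Nash Implementable Notions

Theorem 6 does not cover notions that reject some core committees, such as EJR+. For Nash equilibrium, we can treat all lower quota extensions.

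**Theorem 8.** *In the full model, a lower quota extension is Nash implementable if and only if it is Maskin monotone.*

*Proof.* Necessity is Lemma 2. Conversely, let $f$ be a Maskin monotone lower quota extension. Part 1 of the proof of Theorem 3 uses only these properties, so $f\subseteq \mathrm P_1$. As $n\ge 3$, the set $\mathcal E=\{(A,W):W\in f(A)\}$ is $1$-compatible by Lemma 4. By Lemma 5(i) and (ii), it remains to consider a non-unanimous Nash equilibrium at a profile $A'$. Its outcome $X$ lies in $\mathrm{Core}(A')$ by Lemma 5(iii).

Suppose that $X$ is not optimal for voter $i$. Then all other voters endorse one pair, since otherwise $i$ could obtain any committee. If there were two such voters, the message profile would be unanimous, because $n\ge3$. So there is at most one.

If there is none, let $B$ be the profile in which everyone approves exactly $X$. If there is one, say $i$, put $B_i=A_i'$ and $B_j=X\setminus A_i'$ for $j\ne i$. These ballots are non-empty because $X$ is not optimal for $i$.

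In both cases $B$ is a party-list profile and $X\in \mathrm{LQ}(B)$. Indeed, voter $i$ receives her lower quota because $X\in\mathrm{Core}(A')$, and all other ballots lie within $X$. Hence $X\in f(B)$. By Lemma 1, $A'$ is a monotonic change of $B$ at $X$, and so $X\in f(A')$. ∎

Table 1 applies these results to the notions satisfying lower quota that Dong and Peters survey. We refer to their paper for the remaining definitions.

| | PJR, EJR, FPJR, FJR | Priceability | NPR | PJR+, EJR+, sub-core, core |
|---|:-:|:-:|:-:|:-:|
| Monotonicity | ✗ | ✓ | ✓ | ✓ |
| Robustness to fully satisfied voters | ✓ | ✗ | ✓ | ✓ |
| Nash implementable | ✗ | ✗ | ✗ | ✓ |

*Table 1. Notions in the full model. A cross means failure for some $n$, $m$, and $k$. The first two rows are due to Dong and Peters (2026).*

In the last row, the positive entries follow from Lemma 2 and Theorem 8. By Lemmas 1 and 2, a cross in either of the first two rows rules out $t$-implementation for every $t$. Appendix A shows that NPR and core+ are not Maskin monotone either.

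## 5 Filling All Seats

In this section we work in the full model. For $t\ge n/2$, two pairs can be protected at the same time, and one committee must deter two groups. A seat withheld from one group may then have to go to the other.

### 5.1 Incompatible Core Committees

**Theorem 9.** *Consider the full model with $k=6$, $m=8$, $n$ divisible by $4$, and $t\ge n/2$. No $t$-implementable notion contains the core. Moreover, there is no coarsest $t$-implementable notion satisfying lower quota.*

*Proof.* Arrange four candidates in a $2\times2$ grid $Z$, and call the others $x,x',y,y'$. Split the voters into halves $S$ and $S'$. Define two pairs as follows.

- Let $W=Z\cup\{x,x'\}$. In $A$, each voter of $S$ approves $y$, $y'$, and one row of $Z$. Each row is used by half of $S$. The voters of $S'$ approve $W$.
- Let $W'=Z\cup\{y,y'\}$. In $A'$, each voter of $S'$ approves $x$, $x'$, and one column of $Z$. Each column is used by half of $S'$. The voters of $S$ approve $W'$.

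A group blocking $W$ at $A$ lies within $S$, and each member needs three approved candidates. So the group is all of $S$, and it uses exactly three candidates, all approved unanimously. But $S$ agrees only on $y$ and $y'$. Thus $W\in\mathrm{Core}(A)$, and by symmetry $W'\in\mathrm{Core}(A')$.

**Part 1: No $t$-implementable notion accepts both pairs.** Suppose that $\sigma$ and $\sigma'$ are $t$-equilibria at $A$ and $A'$ with outcomes $W$ and $W'$. Let $X$ be the outcome when $S$ plays according to $\sigma'$ and $S'$ plays according to $\sigma$. Exactly two candidates lie outside $X$.

This message profile is a deviation of $S$ from $\sigma$. So some voter of $S$ approves at most two members of $X$ under $A$. Her ballot has four candidates, and it therefore contains both candidates outside $X$.

By the same argument, the ballot under $A'$ of some voter of $S'$ contains both candidates outside $X$. These two ballots share only the candidate in which a row meets a column, a contradiction.

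**Part 2: Each pair is accepted by some $t$-implementable refinement of the core.** The set $\mathcal E=\{(A,W)\}$ is $t$-compatible by Lemma 4. In its endorsement mechanism, every non-unanimous message profile has a proposer. By Lemmas 2 and 5, the mechanism therefore $t$-implements a refinement of the core that accepts $W$ at $A$. The same holds for $(A',W')$. A coarsest notion would have to accept both pairs, contradicting Part 1. ∎

### 5.2 Implementable Refinements of the Core

Theorem 9 leaves room for a mechanism that supports only some core committees, but at least one for every profile. We obtain such a mechanism from core+.

**Theorem 10.** *Consider the full model, and suppose that*

1. *$t<2n/3$, or*
2. *$t\neq n-1$ and $m\ge 2k\,(n(k+1))^k$.*

*Then there is a finite mechanism that has a $t$-equilibrium at every profile, and all of whose $t$-equilibrium outcomes lie in the core.*

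We give the voters almost equal budgets:
$$b_1=\frac{k+1}{n}+\frac{n-1}{n^2},\qquad b_i=\frac{k+1}{n}-\frac1{n^2}\quad(i\ge2).$$
Write $b(S)=\sum_{i\in S}b_i$. Then $b(N)=k+1$ and $b_i>k/n$ for all $i$. If $\emptyset\ne S\ne N$, then $b(S)$ is not a multiple of $1/n$, and in particular it is not an integer. The perturbation serves only to break ties.

**Definition 7 (Funded Pairs).** A pair $(A,W)$ with $|W|=k$ is *funded* if there are reserves $r_i\ge0$ and payments $p_{ic}\in[0,r_i]$ for $c\in A_i\cap W$ such that
$$r_i+\sum_{c\in A_i\cap W}p_{ic}=b_i\ \ (i\in N),\qquad \sum_{i:\,c\in A_i}p_{ic}\le1\ \ (c\in W),\qquad \sum_{i:\,c\in A_i}r_i\le1\ \ (c\notin W).$$

Becker, Greger, and Peters (2026, Section 8) prove that every election has a committee in the Droop core+. In payment form (Neoh and Teh, 2026, Lemma 2.1), their result says the following. Every election with $n'$ voters has a committee of size $k$ that satisfies the conditions above with all budgets equal to $1$ and both upper bounds equal to $n'/(k+1)$.

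Apply this result after replacing voter $i$ by $n^2b_i$ copies, so that $n'/(k+1)=n^2$. Add up the reserves and the payments of each voter's copies, and divide by $n^2$. This shows that **every profile belongs to a funded pair**.

It is convenient to turn payments into weights on sets of candidates.

**Lemma 11.** *Let $(A,W)$ be funded and let $\emptyset\neq S\subseteq N$. There is a family $\mathcal H$ of at most $n(k+1)$ subsets of $C$, with weights $x_E>0$, such that:*

*(F1) $\sum_{E\ni c}x_E\le1$ for every $c\in C$.*

*(F2) $\sum_E x_E\,(|E\cap W|+1)=b(S)$.*

*(F3) If $|E\cap X|\le|E\cap W|$ for some $E\in\mathcal H$, then $X$ deters $S$ at $(A,W)$.*

*(F4) If $|T|<b(S)$, then $|E\cap T|\le|E\cap W|$ for some $E\in\mathcal H$.*

*In particular, $W\in\mathrm{Core}(A)$.*

*Proof.* For $i\in S$ and $\theta\in[0,r_i)$, let
$$E_i(\theta)=(A_i\setminus W)\cup\{c\in A_i\cap W:p_{ic}>\theta\}.$$
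Each voter produces at most $k+1$ different sets. Let $x_E$ be the length of $\{\theta:E_i(\theta)=E\}$, summed over $i\in S$. Let $\mathcal H$ consist of the sets of positive weight.

Voter $i$ contributes total weight $r_i$. Of this, $p_{ic}$ lies on sets containing an approved winner $c$, and all of it lies on sets containing any given approved loser. This gives (F1) and (F2).

For (F3), let $E=E_i(\theta)$. Since $A_i\setminus E\subseteq W$, we have
$$|A_i\cap X|\le|E\cap X|+|A_i\setminus E|\le|E\cap W|+|A_i\setminus E|=|A_i\cap W|.$$
If the conclusion of (F4) failed, then (F2) and (F1) would give $b(S)\le\sum_Ex_E|E\cap T|\le|T|$.

Finally, a $|T|$-large group $S$ has $|T|<b(S)$. By (F4) and (F3), it does not block with $T$. ∎

The key step is that the conflict of Theorem 9 cannot occur between funded pairs.

**Lemma 12.** *Let $e_j=(A^j,W^j)$ be funded pairs and let $N_j\subsetneq N$ be disjoint non-empty groups, for $j\in[p]$ with $p\ge1$. Put $\beta_j=b(N_j)$, and let $T\subseteq C$ satisfy $|T|+\sum_j\beta_j\le k+1$. Suppose that $p=2$ or that $m\ge2k(n(k+1))^k$. Then some $X\supseteq T$ of size $k$ deters $N\setminus N_j$ at $e_j$ for every $j$.*

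*Proof.* We treat $p=2$ here and the other case in Appendix A.

Let $\mathcal H_j$ and $x^j$ be given by Lemma 11 for $e_j$ and the group $N\setminus N_j$, whose budget is $k+1-\beta_j$. Define
$$\rho=k+1-|T|,\qquad C'=C\setminus T,\qquad \pi_j(c)=1-\sum_{E\ni c}x^j_E\ge0,$$
and write $\pi_j(Y)=\sum_{c\in Y}\pi_j(c)$. There are $\rho-1$ seats left to fill, and $|C'|\ge\rho$.

**Step 1: What deterrence requires.** For $E\in\mathcal H_j$, put
$$a_j(E)=|E\cap W^j|+1-|E\cap T|,\qquad D_E=C'\setminus E.$$
Call $E$ *open* if $a_j(E)\ge1$. A committee $X\supseteq T$ has $|E\cap X|=|E\cap T|+\rho-1-|X\cap D_E|$. Therefore
$$|E\cap X|\le|E\cap W^j|\iff|X\cap D_E|\ge\rho-a_j(E).\tag{1}$$
By (F3), it suffices to satisfy (1) for one set from each family. For open $E$, the completion fact shows that (1) can be satisfied on its own. Hence $|D_E|\ge\rho-a_j(E)$.

Define
$$R_j=\sum_{E\text{ open}}x_E^j,\qquad \gamma_j=\rho-\sum_{E\text{ open}}x_E^j\,a_j(E).$$
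By (F2), the sum of $x^j_Ea_j(E)$ over all of $\mathcal H_j$ equals $\rho-\beta_j+\pi_j(T)$. Sets that are not open contribute at most zero to this sum, so
$$\gamma_j\le\beta_j-\pi_j(T)\le\beta_j.\tag{2}$$
Since $\beta_j\le\rho$ and $\beta_j$ is not an integer, we have $\gamma_j<\rho$. In particular, open sets exist.

**Step 2: The case $R_j\le1$ for some $j$.** Say $j=1$. By averaging and (2), some open $E\in\mathcal H_1$ has
$$a_1(E)\ge\frac{\rho-\gamma_1}{R_1}\ge\rho-\beta_1.$$
Add $\max\{0,\rho-a_1(E)\}$ members of $D_E$ to $T$, and call the result $T'$. As $\beta_1$ is not an integer, we have added fewer than $\beta_1$ candidates. By (1), every committee containing $T'$ deters $N\setminus N_1$ at $e_1$.

Moreover, $|T'|<k+1-\beta_2$. By (F4), the completion fact, and (F3), some committee containing $T'$ also deters $N\setminus N_2$ at $e_2$.

**Step 3: The case $R_1,R_2>1$.** Now neither group need be deterrable with few seats, so we look for seats that count against both. By (F2),
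$$\pi_j(W^j)=k-\sum_Ex_E^j|E\cap W^j|=\beta_j-1+\sum_Ex^j_E>\beta_j.$$
Together with (2), this gives $\pi_j(C')>\beta_j-\pi_j(T)\ge\gamma_j$.

For each $c\in C'$, the open sets of $\mathcal H_j$ that avoid $c$ have total weight at least $R_j-1+\pi_j(c)$. Put
$$Q=\rho(R_1-1)(R_2-1)+(R_1-1)\gamma_2+(R_2-1)\gamma_1.$$
Summing over open $E\in\mathcal H_1$ and open $F\in\mathcal H_2$, we obtain
$$\sum_{E,F}x^1_Ex^2_F\,|D_E\cap D_F|\ \ge\ \sum_{c\in C'}\big(R_1-1+\pi_1(c)\big)\big(R_2-1+\pi_2(c)\big)\ >\ Q.$$
On the other hand, since $\gamma_1+\gamma_2\le\beta_1+\beta_2\le\rho$,
$$\begin{aligned}\sum_{E,F}x^1_Ex^2_F\,\big(\rho-a_1(E)-a_2(F)\big)&=\rho R_1R_2-R_2(\rho-\gamma_1)-R_1(\rho-\gamma_2)\\&=Q-(\rho-\gamma_1-\gamma_2)\ \le\ Q.\end{aligned}$$
Hence some open $E$ and $F$ satisfy
$$|D_E\cap D_F|\ge\rho-a_1(E)-a_2(F)+1.\tag{3}$$

We need $s=\rho-a_1(E)$ members of $D_E$ and $s'=\rho-a_2(F)$ members of $D_F$. Both sets are large enough by Step 1. Taking common members first, we use
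$$\max\{0,\ s,\ s',\ s+s'-|D_E\cap D_F|\}$$
candidates. This is at most $\rho-1$, by (3) and because $E$ and $F$ are open. Add these candidates to $T$ and fill any remaining seats arbitrarily. The resulting committee satisfies (1) for both $E$ and $F$. ∎

*Proof of Theorem 10.* Let $\mathcal E$ be the set of funded pairs. By Lemma 11, their committees lie in the core. Consider data as in Definition 5. Since $b_i>k/n$, we have $|T|+\sum_jb(N_j)\le k+1$.

If $t<2n/3$, then each $N_j$ has more than $n/3$ members, so $p\le2$. Under either assumption of the theorem, Lemmas 4 and 12 therefore show that $\mathcal E$ is $t$-compatible.

Every profile belongs to a funded pair, so the endorsement mechanism always has a $t$-equilibrium by Lemma 5(i). Under either assumption $t\ne n-1$, because $n\ge3$. By Lemma 5(ii) and (iii) and the Maskin monotonicity of the core, all $t$-equilibrium outcomes lie in the core. ∎

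## 6 Discussion, Limitations, and Future Work

Once lower quota is required in equilibrium, the amount of coordination among voters determines which further guarantees follow. Individual deviations force PJR+, and arbitrary coalitions force the core. Nothing stronger is forced in the first case, nor in the second if seats may stay vacant. This supports the view of Dong and Peters that PJR+ is the minimal notion of proportionality, for a reason that does not depend on accepting their axioms.

A first limitation is the equilibrium model. Our mechanisms ask voters to report entire profiles and use a modulo game, and we do not control their mixed equilibria. They establish what is possible and are not proposals for real elections. Theorem 3, in contrast, applies to the pure equilibria of every mechanism, however simple. It would be interesting to find a natural mechanism that implements PJR+.

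Second, our results for the full model are incomplete for $t\ge2n/3$. In particular, we do not know whether, for all $n$, $m$, and $k$, some mechanism fills every seat, always has a strong equilibrium, and respects lower quota in all strong equilibria. A proof of Lemma 12 without its assumption on $p$ or $m$ would give a positive answer. By Theorem 3, any positive answer implies that the core is non-empty.

Finally, EJR+ is Nash implementable, but it is not one of the notions $\mathrm P_t$. Is there a natural equilibrium concept for which it is the coarsest implementable notion satisfying lower quota?

## A Missing Proofs

**Proof of Lemma 12 for $m\ge2k(n(k+1))^k$.** If $\beta_j<1$, then $k<b(N\setminus N_j)$. By (F4) and (F3), every committee deters $N\setminus N_j$ at $e_j$. Discard these indices. All other indices have $\beta_j>1$, so at most $k$ remain.

Step 1 of the proof applies to each index separately, as it uses only $|T|+\beta_j\le k+1$ and $\beta_j\notin\mathbb Z$. We recompute its quantities whenever $T$ changes.

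While some remaining index has $R_j\le1$, proceed as in the first paragraph of Step 2. That is, add fewer than $\beta_j$ candidates to $T$ so that every committee containing the new set deters $N\setminus N_j$, and then discard $j$. This preserves $|T|+\sum_j\beta_j\le k+1$, with the sum taken over the remaining indices. The inequality is strict after each such step, so $|T|\le k$ also persists.

If no index remains, complete $T$ arbitrarily. Otherwise, all remaining indices have $R_j>1$. By (F1), every $c\notin T$ is then avoided by some open set of each remaining family. Assign to $c$ one such tuple $(E_j)_j$ of open sets.

There are at most $(n(k+1))^k$ tuples, and at least $k(n(k+1))^k$ candidates lie outside $T$. So some tuple is assigned to at least $k$ candidates. Fill the remaining seats with these candidates. The resulting committee $X$ satisfies
$$|E_j\cap X|=|E_j\cap T|\le|E_j\cap W^j|$$
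for every remaining $j$. By (F3), it deters all remaining groups. ∎

**Observation 13.** *Neither NPR nor core+ is Maskin monotone in general.*

*Proof.* Let $k=2$, $C=\{a,b,c\}$, and $W=\{a,b\}$. By Lemma 1(b), changing the ballot $W$ to $C$ is a monotonic change at $W$.

NPR requires every $\ell$-large group with a commonly approved loser to have average utility greater than $\ell-1$. With the four ballots $\{c\},\{a,c\},\{a,c\},W$, the committee $W$ satisfies NPR. After the last ballot changes to $C$, the four voters are $2$-large, all approve $c$, and have average utility $1$. So NPR is violated.

Core+ is equivalent to the conditions of Definition 7 with unit budgets, payments of at most $n/k$ to each winner, and total reserves below $n/k$ for the supporters of each loser (Becker, Greger, and Peters, 2026, Theorem 3.2). With the three ballots $\{c\},W,W$, these conditions hold when all payments are zero.

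After the last two ballots change to $C$, the three voters have reserves of at least $1$, $1/3$, and $1/3$. All of them approve $c$, and $5/3>3/2$. So core+ is violated. ∎
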